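# Consistent estimation of the principal space from sparse functional data with outlying trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators of functional principal components limit the bias caused by outlying curves. We show that, for the span of the components, this bias can be removed altogether, even when the data are sparse and noisy. Suppose that the regular curves lie in an unknown affine space of dimension $d$, that a proportion $\varepsilon<1/2$ of the $n$ curves are arbitrary, and that every curve is measured at $m$ random times with errors from a common law. For $m\ge d+1$ we construct an estimator that recovers $d$ and converges to the true space. Its rate is $(m\log n)^{-1/2}$ for Normal errors and $m^{-1/2}/\log n$ for $t$ errors, and both rates are optimal. The error law need not be known if the outlying curves are Hölder continuous. For Gaussian curves and every $m$, we also determine exactly the directions in which outliers can cause bias. It follows that $d+1$ measurements per curve are necessary in general.

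## 1. Introduction

Longitudinal studies often include subjects whose whole trajectory is atypical. When each trajectory is measured at a few irregular times, these subjects may be impossible to recognize, and yet they can distort the estimated mean and principal components. Gervini (2009) gives the example of glycated hemoglobin in diabetic children, some of whom were examined only twice. He proposed estimators based on reduced-rank $t$-models, and showed that they are Fisher consistent and have bounded influence.

His simulations contain two findings that this theory does not explain. The first concerns the type of outlier. He calls an outlying curve *endogenous* if it lies in the space spanned by the principal components, and *exogenous* otherwise. With 30% of endogenous outliers, the error of the Cauchy estimator of the first component rose from 0.165 to 1.006. With 30% of exogenous outliers it rose only to 0.220. The second finding concerns the number of components, where exogenous outliers were far from harmless. With 20% of them and 60 curves, the robust BIC chose the right dimension in 1% of the samples.

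It is natural to ask how much of this damage is unavoidable. The usual answer in robust statistics is that a fixed proportion of outliers leaves a bias that no sample size removes. That answer assumes that the recorded data of an outlying subject are arbitrary. Here it is the *trajectory* that is arbitrary, and it is measured in the same way as all the others.

We show that this changes the answer. With $d+1$ measurements per curve, the affine space spanned by the mean and the $d$ components can be estimated consistently, together with $d$, under any contamination proportion below one half. This holds at any noise level, although the outlying subjects cannot be identified individually. Bias within that space, on the other hand, is unavoidable however many measurements are taken. With $d$ or fewer measurements, the directions open to bias are characterized by an interpolation property.

Section 2 describes the model and reviews related work. Section 3 defines the estimators, and Section 4 states their properties and the corresponding impossibility results. Section 5 works out two examples, and Section 6 discusses limitations. The proofs are in the Appendix.

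## 2. Functional data models

We observe
$$
x_{ij}=X_i(t_{ij})+e_{ij},\qquad j=1,\dots,m,\quad i=1,\dots,n. \tag{1}
$$
The subjects are i.i.d. The trajectory $X_i$, the times $\mathbf t_i$ and the errors $\mathbf e_i$ are independent of each other, and the times are i.i.d. uniform on $[0,1]$. The error vector is $\mathbf e_i=S_i\mathbf N_i$, where $\mathbf N_i$ is standard Normal and $S_i>0$ is an independent scale. This includes Normal and multivariate $t$ errors. For every unit vector $\mathbf c$, the variable $\mathbf c^T\mathbf e_i$ has characteristic function
$$
\psi(\omega)=\mathrm E\exp(-S^2\omega^2/2),
$$
which is positive and decreases strictly from 1 to 0 on $[0,\infty)$.

With probability $1-\varepsilon$ a trajectory is *regular*, meaning that
$$
X(t)=\mu(t)+\sum_{k=1}^d z_k\phi_k(t)+U(t). \tag{2}
$$
With probability $\varepsilon$ it is *outlying*, and is then an arbitrary jointly measurable random function.

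We write $\|\cdot\|$ for the $L^2[0,1]$ norm and its operator norm, $|\cdot|$ for the Euclidean norm, and $f(\mathbf t)$ for the vector of values of $f$ at the times $\mathbf t$. Fix $0<\alpha\le1$ and $L\ge1$. Let $[f]_\alpha=\sup_{s\ne t}|f(s)-f(t)|/|s-t|^\alpha$, and let $\mathcal H$ be the set of functions with $\|f\|_\infty\le L$ and $[f]_\alpha\le L$. Our conditions are as follows.

- **(C1)** The functions $\mu,\phi_1,\dots,\phi_d$ belong to $\mathcal H$, and the $\phi_k$ are orthonormal.
- **(C2)** The scores satisfy $\mathrm E|\mathbf z|^{1/2}\le L$, and $\mathbf a^T\mathbf z$ has a density bounded by $L$ for every unit vector $\mathbf a$.
- **(C3)** The remainder satisfies $\mathrm E\|U\|_\infty\le\tau$.

The scores may be skewed, dependent, or as heavy-tailed as the Cauchy law. The case $\tau=0$ is the reduced-rank model, and $\tau>0$ allows for the tail of an infinite Karhunen–Loève expansion.

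Let $V=\operatorname{span}(\phi_1,\dots,\phi_d)$, with orthogonal projection $\Pi$. We call $A=\mu+V$ the *principal space*. The error of an estimate $\hat A=\hat\mu+\hat V$ is measured by
$$
\ell(\hat A)=\|\hat\Pi-\Pi\|+\|(I-\hat\Pi)(\hat\mu-\mu)\|.
$$
When the dimensions agree, the first term is the sine of the largest angle between $\hat V$ and $V$. The second term is the distance from $\mu$ to $\hat A$. For $d=1$, estimating $V$ amounts to estimating the principal component itself.

Without outliers, estimation from sparse curves was studied by James, Hastie and Sugar (2000) and Yao, Müller and Wang (2005); see Yan and Yao (2026) for minimax rates. Robust methods for discretely sampled curves include those of Gervini (2009), Boente and Salibián-Barrera (2021) and Kalogridis, Nagy and Cavazzutti (2026). These methods are not designed to be consistent under a fixed proportion of arbitrary curves. If the whole record $(\mathbf t_i,\mathbf x_i)$ of an outlying subject is arbitrary, consistency is in fact impossible. The two-point argument of Chen, Gao and Ren (2018) then gives a bias of order at least $\varepsilon/\sqrt m$ for Normal errors, as it does in the batch models of Qiao and Valiant (2018) and Liu and Weng (2026).

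The closest positive results concern a Normal location parameter when the outliers are Normal observations with shifted means. Fourier methods then give consistency (Jin and Cai, 2007; Cai and Jin, 2010). The optimal rate under a fixed contamination proportion is $(\log n)^{-1/2}$ (Kotekal and Gao, 2025), and Diakonikolas et al. (2025) treat a multivariate mean. We borrow the deconvolution idea from this literature. In those problems, however, the regular observations share a single mean vector. Here each regular subject has its own unknown scores and its own times, and the target is a function space of unknown dimension. To our knowledge, consistency in this setting has not been established before.

## 3. Majority-fit estimators

Suppose for a moment that there were no errors and that $\tau=0$. At any set of times, a majority of the curves would fit $A$ exactly. At times where a candidate space fails to contain $A$, only outliers would fit the candidate exactly. Measurement errors hide which curves fit, but the *proportion* that fit can still be estimated.

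Choose a frequency $\Omega>0$ and a positive working version $\tilde\psi$ of $\psi$. Define
$$
K(y)=2\int_0^1(1-u)\cos(uy)\,du=\frac{2(1-\cos y)}{y^2},\qquad
\rho(y)=2\int_0^1(1-u)\frac{\cos(u\Omega y)}{\tilde\psi(u\Omega)}\,du .
$$
If $\tilde\psi=\psi$ and $\mathbf c$ is a unit vector, then $\mathrm E\rho(s+\mathbf c^T\mathbf e)=K(\Omega s)$. This lies in $[0,1]$ for every $s$, equals 1 at $s=0$, and is small when $\Omega|s|$ is large. The function $\rho$ is a deconvolution kernel in the sense of Stefanski and Carroll (1990). Jin (2008) used the same device to estimate a proportion of nonzero Normal means.

Put
$$
W=\sqrt m\,\Omega,\qquad \delta=W^{-3/2}.
$$
Consider the tuples $(f_0,\dots,f_k)\in\mathcal H^{k+1}$ in which $f_1,\dots,f_k$ are orthonormal. Let $\mathcal B_k$ be a maximal $\delta$-separated set of such tuples, for the largest of the componentwise supremum distances. By the standard entropy bound for Hölder balls, $\log\#\mathcal B_k\le C(k+1)\delta^{-1/\alpha}$. Each tuple defines a *candidate* $B=f_0+\operatorname{span}(f_1,\dots,f_k)$, and $\Pi_B$ denotes the projection on the span.

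A wrong candidate may agree with $A$ on most of the interval, so the majority must be checked under several weightings of the times. The *test functions* of $B$ are the functions $v=y/\|y\|$ with
$$
y=(I-\Pi_B)(f-af_0),\qquad f\in\mathcal B_0,\quad a\in\{0,1\},\quad \|y\|\ge 1/W .
$$
Given $B$ and $v$, let $\mathbf r_i$ be the residual vector from the least squares regression of $v(\mathbf t_i)$ on $f_1(\mathbf t_i),\dots,f_k(\mathbf t_i)$. Set
$$
w_i=\frac{|\mathbf r_i|^2}{m},\qquad R_i=\frac{\mathbf r_i^T\{\mathbf x_i-f_0(\mathbf t_i)\}}{|\mathbf r_i|},
$$
with $R_i=0$ if $\mathbf r_i=\mathbf 0$. The contrast $R_i$ is pure error whenever $X_i\in B$, whatever the scores. We *accept* $B$ if
$$
\sum_{i=1}^n w_i\{\rho(R_i)-1/2\}\ge0\quad\text{for every test function } v \text{ of } B. \tag{3}
$$

The estimator $\hat d$ is the smallest $k\le m-1$ for which some candidate in $\mathcal B_k$ is accepted, and $\hat A$ is any accepted candidate of that dimension. If none is accepted, both are defined arbitrarily. The procedure uses neither $\varepsilon$ nor $d$. Taking the worst case over weightings is in the spirit of regression depth (Rousseeuw and Hubert, 1999).

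When $\psi$ is unknown and $m\ge2$, we estimate it from nearly replicated measurements, as Delaigle, Hall and Meister (2008) do from exact replicates. Among the first $\lfloor n/2\rfloor$ subjects, take those with $|t_{i1}-t_{i2}|\le n^{-1/2}$. Let $\hat\psi(\omega)$ be the average of $\cos\{\omega(x_{i1}-x_{i2})/\sqrt2\}$ over these subjects. Set
$$
\tilde\psi=\max(\hat\psi,\;n^{-1/8}/2),\qquad
\Omega=\max\{2^j\in[1,n^{\alpha/20}]:\hat\psi(2^j)\ge n^{-1/8}\}, \tag{4}
$$
with $\Omega=1$ if there is no such $j$. Then apply (3) to the remaining subjects.

## 4. Asymptotic properties

The first theorem gives a finite-sample guarantee that holds uniformly over all laws of the outlying curves.

**Theorem 1.** *Assume (C1)–(C3), $\varepsilon<1/2$ and $m\ge d+1$. There are constants $c,C>0$, depending only on $\varepsilon,d,\alpha$ and $L$, with the following property. Let $\Omega$ and $\tilde\psi$ be nonrandom, with $\tilde\psi\ge\beta$ on $[0,\Omega]$ for some $\beta\in(0,1]$. Suppose that*
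$$
W\ge C,\qquad W\tau\le c,\qquad \int_0^1\Big|\frac{\psi(u\Omega)}{\tilde\psi(u\Omega)}-1\Big|\,du\le c,\qquad W^{4+3/(2\alpha)}\le c\,n\beta^2 .
$$
*Then, with probability at least $1-\exp(-cn\beta^2/W^4)$,*
$$
\hat d=d\qquad\text{and}\qquad \ell(\hat A)\le C/W .
$$

In the reduced-rank model with known $\psi$, we can take $\tilde\psi=\psi$ and let $\Omega$ grow slowly with $n$. The estimator is then consistent for every $\varepsilon<1/2$, with $m$ fixed. The bound $1/2$ cannot be raised, because at $\varepsilon=1/2$ two regular populations can exchange roles.

If $\tau$ is small but positive, the choice $W=c/\tau$ gives an asymptotic error of order $\tau$. The bias is thus controlled by the truncation error of the expansion (2), whatever the size of the measurement errors or of the outliers.

Sphericity is not needed when the error law is known. One replaces the integrand of $\rho$ by the real part of $(1-u)e^{iu\Omega R_i}$ divided by the characteristic function of $\mathbf e_i$ at $u\Omega\mathbf r_i/|\mathbf r_i|$. The proof is unchanged, with $\beta$ the minimum modulus of that function on the ball of radius $\Omega$. This covers independent $t$ errors, for example.

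The next theorem removes the need to know $\psi$. It asks for some smoothness of the outlying curves, and holds for any fixed law on $\alpha$-Hölder functions.

**Theorem 2.** *Assume (C1)–(C2), $\tau=0$, $\varepsilon<1/2$ and $\max(2,d+1)\le m\le n^{\alpha/20}$. Let $\psi$ be fixed but unknown, and suppose that the outlying curves satisfy $\mathrm P([X]_\alpha>n^{\alpha/4})\le p_n$ for a sequence $p_n\to0$. With the choices (4), and with probability tending to one uniformly over all such models,*
$$
\hat d=d\qquad\text{and}\qquad \ell(\hat A)\le\frac{C}{\sqrt m\,\min\{\psi^{-1}(2n^{-1/8}),\,n^{\alpha/20}\}},
$$
*where $C$ depends only on $\varepsilon,d,\alpha$ and $L$.*

The convergence is slow for the usual error laws, but this is a property of the problem.

**Theorem 3.** *Let $\tau=0$, and let $L$ exceed a constant depending on $d$. There is an absolute constant $c>0$ such that the following holds for all $n,m\ge1$ and $0<\varepsilon<1/2$. For every estimator, even one that knows $d$, $\varepsilon$ and $\psi$, there is a contaminated model satisfying (C1)–(C2) under which*
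$$
\mathrm P\Big[\ell(\hat A)\ge c\min\Big\{1,\frac{\varepsilon}{\sqrt m\,\psi^{-1}(c/n)}\Big\}\Big]\ge\frac14 .
$$
*The model can be chosen with Normal scores and with outlying curves that satisfy the smoothness condition of Theorem 2. If $d\ge1$, the bound holds for $\|\hat\Pi-\Pi\|$ alone.*

For Normal errors $-\log\psi(\omega)$ is proportional to $\omega^2$, and for $t$ errors it is asymptotically proportional to $\omega$. For fixed $0<\varepsilon<1/2$ and $m$ in the range of Theorem 2, the minimax rate is therefore
$$
\frac1{\sqrt{m\log n}}\quad\text{for Normal errors},\qquad\qquad \frac1{\sqrt m\,\log n}\quad\text{for } t \text{ errors}.
$$
A single estimator attains both. The $t$ rate is faster because a few subjects are then measured very accurately.

The slow rate need not be paid on clean data. Given another $d$-dimensional estimator with mean and components in $\mathcal H$, keep it if the nearest candidate is accepted, and replace it by $\hat A$ otherwise. This preserves the error bound of Theorem 1. By Step 3 of the proof, the original estimator is kept whenever its mean and components are uniformly within $\delta$ of the true ones, apart from the exceptional event of that theorem. For Normal or $t$ errors and fixed $m$, $\delta$ is only logarithmically small.

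We now allow any $m$ and ask which features of the model the outliers can bias. Consider Gaussian reduced-rank models
$$
X=\mu+\sum_{k=1}^d\zeta_kh_k,\qquad \boldsymbol\zeta\sim N(\mathbf 0,\mathbf I_d), \tag{5}
$$
where $\mu$ and $h_k=\sqrt{\lambda_k}\,\phi_k$ are continuous and $\lambda_k>0$. Fix the error law. Two such models are *confusable at level $\varepsilon$* if, for suitable laws of the outlying curves, they give the same distribution to $(\mathbf t,\mathbf x)$. No sample size can then tell them apart.

For a continuous function $g$, define
$$
N_m(g)=\sup_{\mathbf t\in[0,1]^m}\ \inf\Big\{|\mathbf a|:\ \sum_{k=1}^d a_kh_k(\mathbf t)=g(\mathbf t)\Big\},\qquad V_m=\{g:N_m(g)<\infty\},
$$
with $\inf\emptyset=\infty$. Thus $V_m$ consists of the functions that can be interpolated at any $m$ points by elements of $V$ of uniformly bounded norm. It is a linear space containing $V$. Conditions of this form are familiar from the finiteness principles of extension theory (Whitney, 1934; Fefferman, 2005).

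**Theorem 4.** *Let $0<\varepsilon<1/2$, and consider model (5).*

*(a) If another Gaussian reduced-rank model, of any rank, is confusable with (5) at level $\varepsilon$, then its principal space is contained in $\mu+V_m$.*

*(b) Conversely, let $g\in V_m$ and $|s|N_m(g)\le c\varepsilon$, where $c>0$ depends only on $d$. Then (5) is confusable at level $\varepsilon$ with the model in which $\mu$ is replaced by $\mu+sg$. If $d\ge1$, it is also confusable with the model in which $h_1$ is replaced by $h_1+sg$. The outlying curves can be taken in $\mu+\operatorname{span}(V,g)$.*

*(c) If (5) is confusable at level $\varepsilon$ with the model in which $\mu$ is replaced by $\mu+sg$, $s\ne0$, then $|s|N_m(g)\le2\Phi^{-1}\{1/(2-2\varepsilon)\}$, where $\Phi$ is the standard Normal distribution function.*

*(d) If $m\ge d+1$, then $V_m=V$.*

So $V_m$ is exactly the set of directions in which outlying trajectories can move the model. By (b) and (c), for small $\varepsilon$ the largest undetectable shift of the mean along $g$ is of order $\varepsilon\|g\|/N_m(g)$. The noise level plays no role in this.

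Since $V\subset V_m$ for every $m$, endogenous outliers can always bias the mean and the covariance within $V$ by an amount of order $\varepsilon$. For $m\ge d+1$, no bias in any other direction is forced. This is a precise form of the contrast seen in the simulations of Gervini (2009).

## 5. Examples

### 5.1. Sine components

Let $\phi_k(t)=\sqrt2\sin(k\pi t)$ for $k\le d$, and let $g(t)=\sin\{(d+1)\pi t\}$. The space $V$ consists of the functions $\sin(\pi t)p(\cos\pi t)$, with $p$ a polynomial of degree less than $d$. The function $g$ has the same form, with degree $d$ and leading coefficient $2^d$. For any $t_1,\dots,t_d$, the function
$$
g(t)-2^d\sin(\pi t)\prod_{j=1}^d(\cos\pi t-\cos\pi t_j)
$$
therefore belongs to $V$, has bounded norm, and agrees with $g$ at every $t_j$. Hence $g\in V_m$ for all $m\le d$.

Since $g\perp V$, Theorem 4(b) shows that the outliers can tilt $V$ by an angle of order $\varepsilon$ without being noticed. No consistent estimator exists for $m\le d$, so the condition $m\ge d+1$ in Theorem 1 is sharp.

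The simulation model of Gervini (2009) is the case $d=2$, with Normal errors. His exogenous outliers add a multiple of a Doppler function, which is Hölder continuous of order $1/2$, so Theorem 2 applies. The overestimation of the dimension that he observed can therefore be avoided in large samples, with as few as three measurements per curve.

### 5.2. Spline spaces

For particular spaces, far fewer than $d+1$ measurements may suffice for identification. Let $V$ be the space of all cubic splines with given simple knots, and take $m=5$.

If $g\in V_5$, then $g$ agrees with a cubic at any five points between two consecutive knots, so $g$ is piecewise cubic. The interpolating splines have bounded norm, and hence bounded third derivatives. The third divided differences of $g$ are therefore bounded, which rules out jumps in $g'$ and $g''$. Thus $V_5=V$. By Theorem 4(a), five measurements prevent the outliers from moving the principal space outside $A$, however large $d$ is.

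## 6. Conclusion and discussion

When outlying trajectories are measured like the regular ones, the robust estimation problem splits in two. The principal space and its dimension can be recovered under any contamination proportion below one half, using $d+1$ measurements per curve. The mean and the covariance within that space remain subject to the usual bias.

This also bears on outlier detection. If the matrix $[\phi_k(t_j)]$ has full column rank for almost all $\mathbf t$, then in the setting of Theorem 2 with $m$ fixed, the least squares residuals of a new subject computed from $\hat A$ converge to those computed from $A$. Rules that flag large residual norms then behave asymptotically as if $A$ were known.

The results have limitations. They require the times and the errors to be independent of the trajectory. In particular, they do not cover the joint $t$-model, in which scores and errors share a random scale. Our upper and lower bounds match for fixed $\varepsilon$, but we have not determined the sharp dependence on $\varepsilon$. For $m\le d$, Theorem 4 settles identification but provides no estimator.

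Finally, the estimator is a theoretical construction, and we have not studied it numerically. For Normal errors, $\alpha=1$ and fixed $m$, it requires only $n^{o(1)}$ sums of the form (3), but the constants are large. A practical version, perhaps one that uses (3) to screen $t$-model fits, would be worth developing.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Constants depend only on $\varepsilon,d,\alpha$ and $L$, and only candidates of dimension $k\le d$ need be considered. We drop the subject index. Put $\gamma=1/2-\varepsilon$, let $\eta$ be the integral in the statement, and define
$$
T(B,v)=\mathrm E[w\{\rho(R)-1/2\}].
$$
We use the facts that $0\le K(y)\le\min(1,4/y^2)$ and $K(0)=1$. Since $|K'|\le1/3$, we also have
$$
|K(y)-K(y')|\le|y-y'|^{1/2}. \tag{6}
$$

*Step 1: the weights.* We claim that
$$
0\le w\le CW^2,\qquad c_0\le \mathrm Ew\le1 \tag{7}
$$
for a constant $c_0>0$. Because $\|f_l\|_\infty\le L$, the operator $I-\Pi_B$ is bounded in the supremum norm by $1+kL$. Hence $\|v\|_\infty\le CW$. Both upper bounds now follow from $|\mathbf r|\le|v(\mathbf t)|$ and $\|v\|=1$.

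For the lower bound, form $\lfloor m/(k+1)\rfloor\ge m/(2k+2)$ disjoint blocks of $k+1$ times. The residual sum of squares $|\mathbf r|^2$ is at least the sum of the residual sums of squares from separate regressions in the blocks. In one block, let $\mathbf F$ be the design matrix, $\mathbf v$ the vector of values of $v$, and $Q$ the residual sum of squares. Hadamard's inequality gives
$$
\det[\mathbf F,\mathbf v]^2=\det(\mathbf F^T\mathbf F)\,Q\le\{(k+1)L^2\}^kQ .
$$
By Andréief's identity, the expectation of the left side is $(k+1)!$ times the Gram determinant of $f_1,\dots,f_k,v$. These functions are orthonormal, so the Gram determinant is 1. This proves (7).

*Step 2: removing the errors.* On $\{w>0\}$ put $\mathbf c=\mathbf r/|\mathbf r|$ and $s=\mathbf c^T\{X(\mathbf t)-f_0(\mathbf t)\}$, so that $R=s+\mathbf c^T\mathbf e$. For regular and outlying subjects alike,
$$
\mathrm E\{\cos(\omega R)\mid X,\mathbf t\}=\psi(\omega)\cos(\omega s).
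$$
Consequently
$$
\big|T(B,v)-\mathrm E[w\{K(\Omega s)-1/2\}]\big|\le2\eta\,\mathrm Ew. \tag{8}
$$
Two further facts will be used. The vector $\mathbf c$ annihilates $f_1(\mathbf t),\dots,f_k(\mathbf t)$, and $\Omega|\mathbf c^Tf(\mathbf t)|\le W\|f\|_\infty$ for any function $f$.

Write $\xi=C_1\{W^{-1/4}+(W\tau)^{1/2}\}$, with $C_1$ large enough for the next two steps. By the choice of the constants in the theorem, we may assume that $\xi+2\eta\le\gamma/2$.

*Step 3: candidates near the truth.* Suppose that $k=d$ and that $(f_0,\dots,f_d)$ is within $2\delta$ of $(\mu,\phi_1,\dots,\phi_d)$. At least one candidate has this property. For a regular subject,
$$
\Omega|s|\le W\{2\delta(1+\sqrt d\,|\mathbf z|)+\|U\|_\infty\}.
$$
The right side is independent of $\mathbf t$, and $W\delta=W^{-1/2}$. By (6), (C2) and (C3), the conditional mean of $K(\Omega s)$ given $\mathbf t$ is at least $1-\xi$ for regular subjects. For outlying subjects it is nonnegative. Thus (7) and (8) give, for every test function,
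$$
T(B,v)\ge(\gamma-\xi-2\eta)\,\mathrm Ew\ge c_0\gamma/2. \tag{9}
$$

*Step 4: candidates far from the truth.* We first show that, for any affine function of the scores,
$$
\mathrm EK(a_0+\mathbf a^T\mathbf z)\le Cb^{-1/3},\qquad b=\max(|a_0|,|\mathbf a|). \tag{10}
$$
Take $b=1$ and $u\le1/2$, and consider the event $\{|a_0+\mathbf a^T\mathbf z|\le u\}$. If $|\mathbf a|\ge u^{2/3}$, the density bound shows that its probability is at most $2Lu^{1/3}$. Otherwise $|a_0|=1$, and the event forces $|\mathbf z|\ge u^{-2/3}/2$. By Markov's inequality this has probability at most $\sqrt2Lu^{1/3}$.

By scaling, $\mathrm P(|a_0+\mathbf a^T\mathbf z|\le u)\le C(u/b)^{1/3}$ for all $b,u>0$. The left side of (10) is therefore at most
$$
\int_0^1\mathrm P(|a_0+\mathbf a^T\mathbf z|\le2q^{-1/2})\,dq\le Cb^{-1/3}.
$$

Now define
$$
y_0=(I-\Pi_B)(\mu-f_0),\qquad y_l=(I-\Pi_B)\phi_l,\qquad \Delta(B)=\max_{0\le l\le d}\|y_l\|.
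$$
Suppose that $\Delta(B)\ge M/W$, where $M\ge2$ will be chosen below, and let the maximum be attained at $l=j$. Approximate $\mu$ (if $j=0$) or $\phi_j$ (if $j\ge1$) by an element of $\mathcal B_0$. This yields a function $y$ of the form used in Section 3, with $\|y-y_j\|\le\delta$ and $\|y-y_j\|_\infty\le C\delta$. Since $\|y\|\ge M/(2W)\ge1/W$, the function $v=y/\|y\|$ is a test function of $B$.

For a regular subject,
$$
s=\mathbf c^T\Big\{y_0(\mathbf t)+\sum_{l=1}^dz_ly_l(\mathbf t)+U(\mathbf t)\Big\}.
$$
Drop $U$ and replace $y_j$ by $y$. As in Step 3, this changes the conditional mean of $K(\Omega s)$ given $\mathbf t$ by at most $\xi$. After the change, $\Omega s$ is an affine function of $\mathbf z$. Because $\mathbf r^Tv(\mathbf t)=|\mathbf r|^2$, one of its coefficients is
$$
\Omega\,\mathbf c^Ty(\mathbf t)=W\|y\|\sqrt w\ge M\sqrt w/2 .
$$
By (10), the conditional mean of $K(\Omega s)$ for regular subjects is at most $\xi+C(M\sqrt w)^{-1/3}$. For outlying subjects it is at most 1. Since $\mathrm Ew^{5/6}\le1$, (7) and (8) give
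$$
T(B,v)\le-(\gamma-\xi-2\eta)\,\mathrm Ew+CM^{-1/3}\le-c_0\gamma/4, \tag{11}
$$
once $M$ is a large enough constant.

*Step 5: sampling error.* The summands in (3) are bounded by $CW^2/\beta$, and there are at most $\exp(CW^{3/(2\alpha)})$ pairs $(B,v)$. Apply Hoeffding's inequality and a union bound, using the last condition of the theorem. With probability at least $1-\exp(-cn\beta^2/W^4)$, every sample average is within $c_0\gamma/8$ of the corresponding $T(B,v)$. On this event, (9) shows that the candidates of Step 3 are accepted, and (11) shows that all candidates with $\Delta(B)\ge M/W$ are rejected.

If $k<d$, then $\sum_{l=1}^d\|\Pi_B\phi_l\|^2\le k$, so $\Delta(B)\ge d^{-1/2}$. Such candidates are rejected when $W\ge M\sqrt d$, and hence $\hat d=d$. For spaces of equal dimension, $\|\Pi_B-\Pi\|=\|(I-\Pi_B)\Pi\|\le\sqrt d\,\Delta(B)$. Therefore $\ell(\hat A)\le(1+\sqrt d)M/W$. ∎

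### A.2. Proof of Theorem 2

With probability tending to one, at least $\sqrt n/4$ subjects enter $\hat\psi$. Given the set of these subjects, $\hat\psi(\omega)$ is an average of bounded i.i.d. variables with mean $\psi(\omega)b(\omega)$, where
$$
b(\omega)=\mathrm E\big[\cos\{\omega(X(t_1)-X(t_2))/\sqrt2\}\ \big|\ |t_1-t_2|\le n^{-1/2}\big].
$$
Regular curves satisfy $[X]_\alpha\le L(1+\sqrt d|\mathbf z|)$. So, for both kinds of subject, $|X(t_1)-X(t_2)|\le n^{-\alpha/4}$ with conditional probability tending to one. Hence $b\to1$ uniformly on $[0,n^{\alpha/20}]$.

Let $D(\omega)=|\hat\psi(\omega)-\psi(\omega)b(\omega)|$. Its conditional mean is at most $2n^{-1/4}$. There are $O(\log n)$ grid points $2^j$ in (4). By Markov's inequality, with probability tending to one,
$$
D(2^j)\le n^{-1/5}\quad\text{and}\quad\int_0^1D(u2^j)\,du\le n^{-1/5}\qquad\text{at all grid points.}
$$
We work on this event, take $n$ large, and put $\beta=n^{-1/8}/2$.

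Every grid point with $\psi(2^j)\ge2n^{-1/8}$ satisfies the inequality in (4). Hence
$$
\Omega\ge\tfrac12\min\{\psi^{-1}(2n^{-1/8}),n^{\alpha/20}\}\to\infty .
$$
Also $\psi(\Omega)\ge n^{-1/8}-n^{-1/5}\ge\beta$, so $\psi\ge\beta$ on $[0,\Omega]$. On that interval,
$$
|\tilde\psi-\psi|\le|\hat\psi-\psi|\le D+(1-b)\psi,
$$
and in particular $\psi\le(\tilde\psi+D)/b$. Since $b\ge1/2$ and $\tilde\psi\ge\beta$, it follows that
$$
|\psi/\tilde\psi-1|\le2D/\beta+2(1-b).
$$
The integral in Theorem 1 therefore tends to zero.

Finally, $W\le n^{3\alpha/40}$, so $W^{4+3/(2\alpha)}\le n^{1/2}=o(n\beta^2)$. The result follows by applying Theorem 1 to the remaining subjects, conditionally on the first half. ∎

### A.3. Proof of Theorem 3

We make two mixtures agree at low frequencies, as is usual in deconvolution lower bounds (Cai and Jin, 2010; Kotekal and Gao, 2025). Fix an even smooth function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa$ be the Schwartz function with Fourier transform $\chi$, and put $\kappa_\Omega(s)=\Omega\kappa(\Omega s)$. Choose $\Omega$ and $a\in(0,\pi/6]$ by
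$$
\Omega=\sqrt{2m}\,\psi^{-1}(c/n),\qquad \sin a=\min\{1/2,\ \varepsilon/(\Omega\|\kappa'\|_1)\}.
$$

For $d\ge1$, take $\mu=0$, standard Normal scores, $\phi_k(t)=\sqrt2\cos(2\pi kt)$ for $k\ge2$, and
$$
\phi_1^\pm(t)=\sqrt2\cos(2\pi t)\cos a\pm\sin a .
$$
The two projections are at distance $\sin2a\ge\sin a$. The regular curves have the form $X_0\pm b$, where $X_0$ is a curve determined by $\mathbf z$ and $b=z_1\sin a$ is constant in $t$. For $d=0$, take $\mu^\pm=\pm\sin a$, $X_0=0$ and $b=\sin a$. Denote the two regular laws by $P_\pm$.

Let $\nu_b(s)=\kappa_\Omega(s-b)-\kappa_\Omega(s+b)$. It integrates to zero, and $\|\nu_b\|_1\le2|b|\Omega\|\kappa'\|_1$. Let $G_+$ and $G_-$ be the measures on curves $X_0+s$ obtained by drawing $\mathbf z$ and weighting $s$ by the positive and negative parts of $\nu_b$, respectively. They have a common mass $q\le\varepsilon$. With $P_0$ the law of $X_0$, the mixtures
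$$
(1-\varepsilon)P_\pm+(1-\varepsilon)G_\mp+\{\varepsilon-(1-\varepsilon)q\}P_0
$$
are $\varepsilon$-contaminations of $P_\pm$. For $d\ge1$, their outlying curves have $[X]_\alpha\le C_d|\mathbf z|$, where the density of $\mathbf z$ is at most $1+|z_1|$ times the standard Normal density. For $d=0$ they are constant. In both cases they satisfy the condition of Theorem 2.

Condition on $\mathbf z$, $\mathbf t$ and $S$. Adding $s$ to the trajectory affects the data only through the average of the entries of $\mathbf x-X_0(\mathbf t)$. This average is $N(s,S^2/m)$ and is independent of the deviations from it. Let $p$ be the $N(0,S^2/m)$ density. The total variation distance between the two laws of one record is then at most
$$
\tfrac12\,\mathrm E\|p(\cdot-b)-p(\cdot+b)-\nu_b*p\|_1\le \mathrm E\|p-\kappa_\Omega*p\|_1 .
$$

After rescaling, the last norm is $\|f\|_1$, where $\hat f(\omega)=\{1-\chi(\omega/u)\}e^{-\omega^2/2}$ and $u=S\Omega/\sqrt m$. For $u\ge1$,
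$$
\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-u^2/4}.
$$
For $u<1$ the same final bound follows from $\|f\|_1\le1+\|\kappa\|_1$.

The distance is thus at most $C\psi(\Omega/\sqrt{2m})=Cc/n$. For small $c$, the laws of the two samples are within $1/2$ in total variation. Every test between them then errs with probability at least $1/4$ under one of the two. Under that model, the error of any estimator is at least $(\sin a)/2$ with probability at least $1/4$. ∎

### A.4. Proof of Theorem 4

Let $\mathbf H(\mathbf t)=[h_k(t_j)]$, an $m\times d$ matrix. By duality for the minimum-norm solution of a linear system, $N_m(g)\le N$ if and only if
$$
|\mathbf c^Tg(\mathbf t)|\le N\,|\mathbf H(\mathbf t)^T\mathbf c|\qquad\text{for all }\mathbf t\text{ and all }\mathbf c\in\mathbb R^m. \tag{12}
$$
By continuity, it is enough to check (12) for almost all $\mathbf t$.

*Parts (a) and (c).* Suppose that two models are confusable. For almost all $\mathbf t$, the two conditional laws of $\mathbf x$ coincide. The characteristic function of $\mathbf e$ has no zeros, so the two contaminated laws of $X(\mathbf t)$ coincide as well. The two regular laws of $X(\mathbf t)$ are therefore within $q=\varepsilon/(1-\varepsilon)<1$ in total variation.

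Let the second model have mean $\mu'$ and components $h_k'$. The variable $\mathbf c^T\{X(\mathbf t)-\mu(\mathbf t)\}$ is $N(0,\sigma_0^2)$ under the first model and $N(b,\sigma_1^2)$ under the second, where
$$
\sigma_0=|\mathbf H(\mathbf t)^T\mathbf c|,\qquad b=\mathbf c^T(\mu'-\mu)(\mathbf t),\qquad \sigma_1^2=\sum_k\{\mathbf c^Th_k'(\mathbf t)\}^2 .
$$
Choose $u$ with $2\Phi(-u)=(1-q)/2$. The second law must give mass at least $(1-q)/2$ to $[-u\sigma_0,u\sigma_0]$. This forces $\sigma_1\le C_\varepsilon\sigma_0$, and then $|b|\le C_\varepsilon\sigma_0$, also when $\sigma_0=0$. Thus (12) holds for $\mu'-\mu$ and for every $h_k'$, which proves (a).

In the setting of (c), $\sigma_1=\sigma_0$ and $b=s\,\mathbf c^Tg(\mathbf t)$. The distance between the two Normal laws is $2\Phi\{|b|/(2\sigma_0)\}-1$. Requiring this to be at most $q$ and using (12) gives the stated bound.

*Part (b).* If $N_m(g)=0$, then $g=0$ and there is nothing to prove. Otherwise rescale so that $N_m(g)=1$. Associate with $(\mathbf u,u_0)\in\mathbb R^{d+1}$ the curve $\mu+\sum_ku_kh_k+u_0g$. A finite signed measure $\pi$ on $\mathbb R^{d+1}$ induces a signed law for $X(\mathbf t)-\mu(\mathbf t)$. The Fourier transform of this law at $\mathbf c$ is
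$$
\hat\pi\big(\mathbf H(\mathbf t)^T\mathbf c,\ \mathbf c^Tg(\mathbf t)\big).
$$
By (12), only the values of $\hat\pi(\boldsymbol\omega,\omega_0)$ on the cone $|\omega_0|\le|\boldsymbol\omega|$ are involved. Outside that cone we may change $\hat\pi$ freely.

The two perturbed models have transforms
$$
F_s=\exp(is\omega_0-|\boldsymbol\omega|^2/2)\qquad\text{and}\qquad F_s=\exp(-|\boldsymbol\omega+s\omega_0\mathbf e_1|^2/2),
$$
where $\mathbf e_1$ is the first coordinate vector. In either case $F_0$ is the transform of (5). With $\chi$ as in Section A.3, put
$$
D_s(\boldsymbol\omega,\omega_0)=(F_0-F_s)(\boldsymbol\omega,\omega_0)\;\chi\Big(\frac{\omega_0}{\sqrt{1+|\boldsymbol\omega|^2}}\Big).
$$
Then $D_s=F_0-F_s$ on the cone.

Let $|s|\le1/4$. On the support of the cutoff, $|\omega_0|\le2+2|\boldsymbol\omega|$ and $|\boldsymbol\omega+s\omega_0\mathbf e_1|\ge(|\boldsymbol\omega|-1)/2$. Hence $\partial_sD_s$ and all its derivatives in $(\boldsymbol\omega,\omega_0)$ decay faster than any power, uniformly in $s$. Since $D_0=0$, the derivatives of $D_s$ up to order $2d+2$ have $L^1$ norm at most $C_d|s|$. The inverse Fourier transform $p_s$ of $D_s$ therefore satisfies
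$$
|p_s(\mathbf u,u_0)|\le C_d|s|(1+|\mathbf u|^2+u_0^2)^{-d-1},\qquad\text{so that}\qquad\|p_s\|_1\le C_d'|s|.
$$
It is real because $D_s$ is Hermitian symmetric, and it integrates to $D_s(\mathbf 0,0)=0$.

Let $P_0$ and $P_s$ be the two regular laws, and let $G_+$ and $G_-$ be the measures on curves given by the positive and negative parts of $p_s$. Their common mass $q$ is at most $\varepsilon$ if $|s|\le c\varepsilon$. The probability measures
$$
(1-\varepsilon)(P_0+G_-)+\{\varepsilon-(1-\varepsilon)q\}P_0,\qquad
(1-\varepsilon)(P_s+G_+)+\{\varepsilon-(1-\varepsilon)q\}P_0
$$
are $\varepsilon$-contaminations of $P_0$ and $P_s$. Their transforms agree on the cone, so they give the same law to $X(\mathbf t)$ for every $\mathbf t$. They therefore give the same law to the data.

*Part (d).* The $h_k$ are linearly independent, so there are times $t_1,\dots,t_d$ at which the matrix $[h_k(t_j)]$ is nonsingular. Let $g\in V_m$ with $m\ge d+1$. For every $t$, some element of $V$ agrees with $g$ at $t_1,\dots,t_d$ and $t$. This element is determined by its first $d$ values, so it does not depend on $t$. Hence it equals $g$. ∎
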